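# The price of strong mixing for ellipsoidal prediction regions in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal methods for multivariate time series calibrate an ellipsoid on past residuals, and their analyses often assume strong mixing. We determine, up to logarithmic factors in the exponent, how many observations this assumption requires when the ellipsoid in $\mathbb R^p$ is chosen from the data. Throughout, the residuals are stationary, their strong mixing coefficients decay at an arbitrary fixed polynomial rate, and coverage refers to the stationary law.

If the marginal density is at most twice a Gaussian density, calibrating all ellipsoids to within $\epsilon$ takes $\exp(\tilde\Theta(\min\{\sqrt p,1/\epsilon\}))$ observations in the worst case. The lower bound holds for exactly Gaussian marginals.

If the density and the first moment are only assumed to be at most $e^p$, then $\exp(\tilde O(\sqrt p))$ observations yield a region that is no larger than the best ellipsoid and loses at most $\epsilon$ in coverage. For $\epsilon=p^{-b}$ with fixed $b\ge1/2$, every method needs $\exp(\tilde\Omega(\sqrt p))$ observations for this task, whatever shape it outputs. Under $\beta$-mixing at the same rate, polynomially many observations suffice for both tasks.

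## 1 Introduction

Xu, Jiang and Xie (2024) introduced MultiDimSPCI, which surrounds a multivariate forecast with an ellipsoid calibrated on past residuals. For independent noise, their coverage bound allows an estimated covariance matrix and depends polynomially on the dimension $p$. For strongly mixing noise, they obtain a coverage gap of order $\tilde O(T^{-1/3})$ plus estimation error, assuming that the covariance matrix is known. They name tighter shapes and high-dimensional theory as directions for further work.

Both directions lead to the following question. *How much data does strong mixing require once the shape of the region is learned?* Under $\beta$-mixing, blocks can be coupled with independent copies, and polynomially many observations suffice. Strong mixing offers no such coupling in high dimensions. We show that this difference has an exponential statistical cost, and we identify the exponent.

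**Table 1.** Observations needed for calibration error $\epsilon$ under polynomial mixing rates.

| | $\beta$-mixing | Strong mixing |
|---|---|---|
| Fixed shape | $\mathrm{poly}(1/\epsilon)$ (Oliveira et al., 2024) | $\mathrm{poly}(1/\epsilon)$ (Rio, 2017; Xu et al., 2024) |
| All ellipsoids | $\mathrm{poly}(p/\epsilon)$ (by blocking; Yu, 1994) | **This paper:** $\exp(\tilde\Theta(\min\{\sqrt p,1/\epsilon\}))$ for Gaussian-dominated marginals |

For stationary sequences with polynomially decaying strong mixing coefficients, we prove the following.

- **Upper bounds (Theorem 4.8).** If the marginal density and first moment are at most $e^L$, all ellipsoids are calibrated once $\log T\gtrsim\sqrt p\log(pL/\epsilon)$. The exponent is governed by the dimension $p$ of the data, although an ellipsoid has about $p^2/2$ parameters. If the density is at most twice a Gaussian density, $\log T=\tilde O(1/\epsilon)$ also suffices.
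- **Failure of calibration (Theorem 5.2).** For $p\gtrsim\log^2T\log\log T$, a learned ellipsoid can have coverage error of order $1/(\log T\log\log T)$, even with standard Gaussian marginals. A holdout set of up to $T/\log^3T$ further observations does not help.
- **A lower bound for every method (Theorem 5.3).** In the same range of $p$, and already for bounded densities on a ball, no method can match the volume of the best ellipsoid with coverage loss below order $1/(\log T(\log\log T)^2)$.

We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian law. Positive constants $c,C$ may change from line to line and depend only on the mixing parameters and the target level. The tolerance satisfies $0<\epsilon\le1/e$, and $\Lambda=\log(p/\epsilon)$. In our results, a tilde hides powers of $\Lambda$.

### 1.1 Literature review

*Conformal prediction under dependence.* Oliveira et al. (2024) and Barber and Pananjady (2025) treat learned scores under $\beta$-mixing. Zhai, Cheng and Wu (2026) use functional dependence conditions. Under strong mixing, Xu and Xie (2023), Xu et al. (2024) and Meyer and Xu (2026) compare the fitted score with a fixed population score. Our upper bounds do not require the fitted shape to converge.

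*Regions of small volume.* Scott and Nowak (2006) study empirical minimum-volume sets. Gao et al. (2025) study their computation in high dimensions, and we use the same kind of coverage slack. Both works assume independent data.

*Empirical processes under strong mixing.* Rio (2017) treats distribution functions. Bracketing results include Andrews and Pollard (1994), Scholze and Steland (2024) and, for geometric rates, arXiv:2612.26461. At polynomial rates, a direct union bound over a net of ellipsoids asks for $\exp(\tilde O(p^2))$ observations. We know of no earlier superpolynomial lower bound for ellipsoids.

*Sources of our techniques.* The upper bound combines the Hilbert space covariance inequality of Dehling (1983) with an entropy argument in the spirit of Russo and Zou (2016) and Abélès, Clerico and Neu (2025). The new step is to iterate the two over time scales. Our partition adapts the inference idea of Kane et al. (2017) and a leave-one-out leverage argument as in Cohen et al. (2015). Our polynomial majorants follow the approach of Diakonikolas et al. (2010) for halfspaces; Diakonikolas, Kane and Nelson (2010) treated quadratics with a larger power of $1/\epsilon$. The lower bound uses a move-to-front walk on flags of subspaces, related to walks in Brown (2000). It also uses hidden periodic directions, as in Diakonikolas, Kane and Stewart (2017) and Bruna et al. (2021). There they give computational hardness, whereas here the obstruction is statistical.

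## 2 Problem setup

Let $\hat f$ be a fixed forecaster and let $Z_t=Y_t-\hat f(X_t)\in\mathbb R^p$. We assume that $(Z_t)_{t\ge1}$ is strictly stationary, with marginal law $P$ and strong mixing coefficients
$$\alpha_k=\sup_{t}\ \sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(Z_s,s\le t),\ B\in\sigma(Z_s,s\ge t+k)\big\}.$$

From $Z_1,\dots,Z_T$ we build a set $\widehat C$ and predict with $\hat f(X)+\widehat C$. Its *coverage* is $P(\widehat C)$, the probability that it contains a fresh draw from the stationary law. The target is $1-\alpha$, with $\alpha\in(0,1)$ fixed. This differs from the next-step conditional coverage studied by Xu et al. (2024).

We call $\widehat C$ *$\epsilon$-efficient* if
$$P(\widehat C)\ge1-\alpha-\epsilon\quad\text{and}\quad \operatorname{vol}(\widehat C)\le\inf\{\operatorname{vol}(E):E\text{ an ellipsoid},\ P(E)\ge1-\alpha\}.$$

Let $\mathcal Q$ be the family of sets $\{g\le0\}$, where $g$ is a nonzero polynomial of degree at most two. With $P_T$ the empirical law, put
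$$\Delta_T=\sup_{E\in\mathcal Q}|P_T(E)-P(E)|.$$

## 3 Method

### 3.1 Ellipsoids with a learned shape

The first procedure is the empirical-quantile version of MultiDimSPCI, with an arbitrary rule in place of the sample covariance.

1. From the data, choose a center $\hat m$, a nonzero positive semidefinite matrix $\widehat\Omega$, and $\hat\beta\in[0,\alpha]$.
2. Put $s(z)=(z-\hat m)^\top\widehat\Omega(z-\hat m)$. Let $\widehat Q$ be the empirical quantile function of $s(Z_1),\dots,s(Z_T)$.
3. Return $\widehat C_1=\{z:\widehat Q(\hat\beta)\le s(z)\le\widehat Q(1-\alpha+\hat\beta)\}$.

### 3.2 Minimum-volume ellipsoids

The second procedure returns an ellipsoid $\widehat C_2$ of least volume subject to $P_T(\widehat C_2)\ge1-\alpha-\epsilon/2$, if one exists. Our results concern sample size, and we make no claim about running time.

## 4 Theoretical Analysis

We first prove a general inequality for finite families of tests. We then verify its hypothesis for $\mathcal Q$ in two ways. All proofs are in Appendix A.

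**Assumption 4.1 (Polynomial strong mixing).** For some $A\ge1$ and $a>0$, $\alpha_k\le Ak^{-a}$ for all $k\ge1$.

Summable coefficients, as assumed by Xu et al. (2024), satisfy this with $a=1$, because $\alpha_k$ is nonincreasing.

**Assumption 4.2 (Bounded density).** For some $L\ge1$, the law $P$ has a density bounded by $e^L$, and $\mathbb E|Z_1|\le e^L$.

**Assumption 4.3 (Gaussian domination).** $P\le2\gamma$.

Since $\mathcal Q$ is affinely invariant, the last two assumptions need only hold in some affine coordinates. Assumption 4.3 implies Assumption 4.2 with $L=p$.

**Definition 4.4.** Functions $f_1,\dots,f_M$ have *$(\epsilon,R)$-majorants* if there are a map $\psi$ into a Euclidean space and vectors $w_1,\dots,w_M$ such that
$$P|\psi|\le1,\qquad |w_i|\le R,\qquad \langle w_i,\psi\rangle\ge f_i,\qquad P\langle w_i,\psi\rangle\le Pf_i+\epsilon .$$

**Lemma 4.5 (Uniform deviations from majorants).** Suppose Assumption 4.1 holds. Let $f_1,\dots,f_M$ take values in $[0,1]$ and have $(\epsilon,R)$-majorants, where $M\ge3$ and $R\ge1$. Put $H=\log(R/\epsilon)$ and $\Lambda_0=\log(\epsilon^{-1}H\log M)$. Then
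$$\log T\ge C\big(\sqrt{H\Lambda_0}+\Lambda_0\big)\quad\Longrightarrow\quad \mathbb E\max_{i\le M}(P_T-P)f_i\le5\epsilon .$$

*Remark.* The number of tests enters this condition only through $\log\log M$. For ellipsoids, the number of parameters therefore contributes only logarithmic factors to $\log T$.

**Lemma 4.6 (Majorants from a partition).** Under Assumption 4.2, there are $E_1,\dots,E_M\in\mathcal Q$ with $\log M\le Cp^3(L+\log(1/\epsilon))$ such that
$$\mathbb E\Delta_T\le\mathbb E\max_i(P_T-P)(E_i)+3\epsilon .$$
Their indicators have $(3\epsilon,R)$-majorants with $\log R\le Cp\log(pL/\epsilon)$.

**Lemma 4.7 (Majorants from polynomials).** Under Assumption 4.3, the indicators of any finite subfamily of $\mathcal Q$ have $(C\epsilon,R)$-majorants with $\log R\le C\Lambda^6/\epsilon^2$.

**Theorem 4.8 (Uniform calibration).** Under Assumption 4.1, we have $\mathbb E\Delta_T\le\epsilon$ in each of the following cases:

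(a) Assumption 4.2 holds and $\log T\ge C\sqrt p\,\log(pL/\epsilon)$;

(b) Assumption 4.3 holds and $\log T\ge C\Lambda^4/\epsilon$.

**Corollary 4.9 (Coverage and volume).** In either case of Theorem 4.8, with a larger $C$,
$$\mathbb E\,|P(\widehat C_1)-(1-\alpha)|\le\epsilon$$
for every rule that chooses $(\hat m,\widehat\Omega,\hat\beta)$. If also $\epsilon<1-\alpha$, then $\widehat C_2$ exists and is $\epsilon$-efficient with probability at least $0.9$.

## 5 Lower bounds

Both lower bounds use one construction. It is a strongly mixing sequence whose first $T$ terms span a space of dimension only $O(\log^2T)$.

**Lemma 5.1 (A mixing sequence of low rank).** Fix $a>0$. For every $T\ge3$ there is an integer $r\le C\log^2T$ with the following property. Let $q$ be prime and let $\mathbb V$ be a finite-dimensional vector space over $\mathbb F_q$. There is a stationary sequence $(\xi_t)$, with uniform marginal on $\mathbb V$ and $\alpha_k\le k^{-a}$, such that
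$$\xi_t=\sum_{i\le r}c_{t,i}\,g_i\qquad(1\le t\le T)$$
on an event $\mathcal G$ of probability at least $0.98$. The $g_i$ are independent and uniform on $\mathbb V$. The pair $(\mathbf 1_{\mathcal G},(c_{t,i}))$ is independent of them, and its law does not depend on $\mathbb V$.

In the next two theorems, $a>0$ is arbitrary, $T$ is large enough in terms of $a$ and $\alpha$, and
$$p\ge C\log^2T\,\log\log T. \tag{1}$$

**Theorem 5.2 (Calibration fails with Gaussian marginals).** Under (1), there are a stationary sequence with marginal $\gamma$ and $\alpha_k\le k^{-a}$, and a rule that computes a positive definite quadratic form $s$ from $Z_1,\dots,Z_T$, with the following property. With probability at least $3/4$,
$$\big|\gamma\{z:s(z)\le s(Z_t)\}-(1-\alpha)\big|\ge\frac{c}{\log T\,\log\log T}\qquad\text{for every }t\le T+\frac T{\log^3T}.$$

*Remark.* The conclusion covers every order statistic of the training scores. It also covers every order statistic of a holdout set taken from the next $T/\log^3T$ observations, with or without a gap.

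**Theorem 5.3 (No method is efficient).** Under (1), put $\epsilon_T=c/(\log T(\log\log T)^2)$. For every possibly randomized rule that maps $Z_1,\dots,Z_T$ to a measurable set $\widehat C$, there is a stationary sequence with $\alpha_k\le k^{-a}$ for which
$$\mathbb P(\widehat C\text{ is }\epsilon_T\text{-efficient})\le0.1 .$$
Its marginal density is at most twice the uniform density on the ball of radius $\sqrt{p+2}$.

**Corollary 5.4 (Sample sizes).** Consider sequences satisfying Assumption 4.1 with fixed $A$ and $a$.

(a) Let $T_{\rm cal}\ge3$ be the least sample size from which on $\mathbb E\sup_E|P_T(E)-P(E)|\le\epsilon$ for every such sequence satisfying Assumption 4.3. The supremum is over ellipsoids. Then
$$c\,\Lambda^{-1}\min\{\sqrt p,1/\epsilon\}\ \le\ \log T_{\rm cal}\ \le\ C\Lambda^4\min\{\sqrt p,1/\epsilon\}.$$

(b) Fix $b\ge1/2$. Let $T_{\rm vol}$ be the least sample size at which some rule is $p^{-b}$-efficient with probability at least $0.9$, for every such sequence satisfying Assumption 4.2 with $L=p$. For large $p$,
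$$c\sqrt p/\log^2p\ \le\ \log T_{\rm vol}\ \le\ Cb\sqrt p\,\log p .$$

## 6 Discussions

Polynomial strong mixing allows a fixed score to be calibrated at a polynomial rate. For learned ellipsoids with Gaussian-dominated marginals, our bounds place the worst-case error between $c/(\log T\log\log T)$ and $C\log^4p/\log T$ throughout the range (1). Raising the polynomial mixing exponent changes only the constants.

The lower bounds are worst-case statements, and the hard sequence depends on $T$. They do not show that the sample-covariance ellipsoid of MultiDimSPCI is miscalibrated. They show that a polynomial guarantee cannot extend to arbitrary learned shapes, or to competition with the best ellipsoid. They also do not address online methods judged only by next-step coverage.

Three questions remain open here. The logarithmic factors in Corollary 5.4 matter when $\epsilon$ is fixed. We prove the $\tilde O(1/\epsilon)$ exponent only under Gaussian domination. Finally, we do not know whether Theorem 4.8(a) holds for every marginal law, with no dependence on $L$.

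## Appendix A: Proof

### A.1 Proof of Lemma 4.5

Let $\mathcal A,\mathcal B$ be $\sigma$-fields with strong mixing coefficient at most $\delta$. If $U$ is an $\mathcal A$-measurable Euclidean vector with $|U|\le r$, then
$$\mathbb E\big|\mathbb E[U\mid\mathcal B]-\mathbb EU\big|\le8\delta r. \tag{A.1}$$
Indeed, the left side equals $\mathbb E\langle U,W\rangle-\langle\mathbb EU,\mathbb EW\rangle$ for some $\mathcal B$-measurable $W$ with $|W|\le1$. For scalar variables with values $\pm1$, such a covariance is at most $4\delta$. Grothendieck's inequality, whose constant is less than $2$, extends the bound to simple vector-valued variables. A limit gives (A.1).

For a probability vector $\pi$ on $\{1,\dots,M\}$, write
$$w(\pi)=\sum_i\pi_iw_i,\qquad \bar f_\pi=\sum_i\pi_i(f_i-Pf_i).$$
A random probability vector has *radius $r$* if $w(\pi)$ lies almost surely in a deterministic ball of radius $r$. Let $D(\ell,r)$ be the supremum of $\mathbb E P_\ell\bar f_\pi$ over all $\pi=\pi(Z_1,\dots,Z_\ell)$ of radius $r$. The quantity to be bounded is $D(T,R)$.

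*Step 1: small radius.* The majorants give $P_\ell\bar f_\pi\le\epsilon+\langle w(\pi),P_\ell\psi-P\psi\rangle$. Subtracting the center of the ball from $w(\pi)$ does not change the expectation of the right side. Hence
$$D(\ell,r)\le\epsilon+2r. \tag{A.2}$$

*Step 2: a shorter window has a smaller radius.* We claim that
$$D(m\ell,r)\le D\big(\ell,\ 8\sqrt m\,\alpha_\ell\, r\big)+5\sqrt{\log M/m}. \tag{A.3}$$
Let $\pi$ have radius $r$. Split time into $m$ blocks of length $\ell$, with empirical laws $P^{(1)},\dots,P^{(m)}$. Let $\pi^j$ be the conditional expectation of $\pi$ given the first $j$ blocks, with $\pi^{-1}=\pi^0=\mathbb E\pi$. Then
$$\mathbb EP_{m\ell}\bar f_\pi=\frac1m\sum_{j=1}^m\mathbb EP^{(j)}\bar f_{\pi^j}.$$
By the martingale property, $\mathbb E\,\mathrm{KL}(\pi^j\|\pi^{j-1})$ is the expected decrease in Shannon entropy at step $j$. These terms sum to at most $\log M$. Pinsker's inequality and Cauchy–Schwarz give
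$$\sum_j\mathbb E\|\pi^j-\pi^{j-1}\|_1\le\sqrt{2m\log M}.$$
So replacing each $\pi^j$ by $\pi^{j-2}$ costs at most $2\sqrt{2\log M/m}$.

Let $\sigma^j$ be the conditional expectation of $\pi^{j-2}$ given block $j$ alone. Then $\mathbb EP^{(j)}\bar f_{\pi^{j-2}}=\mathbb EP^{(j)}\bar f_{\sigma^j}$. By convexity $\pi^{j-2}$ has radius $r$, and a full block separates it from block $j$. Thus (A.1) yields
$$\mathbb E|w(\sigma^j)-w(\mathbb E\pi)|\le8\alpha_\ell r .$$
Replace $\sigma^j$ by $\mathbb E\pi$ whenever this distance exceeds $8\sqrt m\,\alpha_\ell r$. That event has probability at most $m^{-1/2}$, so the replacement costs at most $2m^{-1/2}$. The result depends only on block $j$ and has radius $8\sqrt m\,\alpha_\ell r$. Stationarity proves (A.3).

*Step 3: iteration.* Take
$$m=\lceil C\epsilon^{-2}H\log M\rceil,\qquad J=\Big\lceil1+4/a+2\sqrt{H/(a\log m)}\Big\rceil .$$
Since $J=O(\sqrt H)$, we can choose $C$ so that $m\ge64A^2$ and $5J\sqrt{\log M/m}\le\epsilon$. Apply (A.3) $J$ times, starting from $D(m^J,R)$. The final radius is at most
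$$R\prod_{j=0}^{J-1}8A\sqrt m\,m^{-aj}\le R\,m^{J-aJ(J-1)/2}\le R\,m^{-a(J-1)^2/4}\le\epsilon .$$
By (A.2), $D(m^J,R)\le4\epsilon$. For $T\ge m^{J+1}$, splitting into blocks of length $m^J$ and a remainder gives $D(T,R)\le4\epsilon+1/m\le5\epsilon$. Finally, $(J+1)\log m\le C(\sqrt{H\Lambda_0}+\Lambda_0)$. ∎

### A.2 Proof of Lemma 4.6

Identify a quadratic with its vector of $d=\binom{p+2}2$ monomial coefficients. Call it *unit* if this vector has norm one.

*Step 1: small values.* A unit quadratic satisfies $\|g\|_{L^2(\gamma)}\ge1/(4\sqrt p)$. Indeed, its variance is at least the squared norm of its nonconstant coefficients. If that norm is below $1/(4\sqrt p)$, its mean exceeds $1/2$ in absolute value. The Carbery–Wright inequality $\gamma(|g|\le t\|g\|_{L^2(\gamma)})\le C\sqrt t$ then gives
$$\gamma(|g|\le t)\le Cp^{1/4}\sqrt t. \tag{A.4}$$

Let $\rho=e^L/\epsilon$ and $\mathcal B=\{|z|\le\rho\}$, so that $P(\mathcal B^c)\le\epsilon$. On $\mathcal B$, the density of $P$ is at most $e^{L+1}(2\pi\rho^2)^{p/2}$ times that of $N(0,\rho^2I)$. The coefficient norm of $g(\rho\,\cdot)$ is at least one. So there is $\tau\in(0,1)$ with $\log(1/\tau)\le Cp(L+\log(1/\epsilon))$ such that
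$$P(\mathcal B\cap\{|g|\le\tau\})\le\epsilon\qquad\text{for every unit }g. \tag{A.5}$$
Also, $|g|\le\rho_1:=1+\rho^2$ on $\mathcal B$.

*Step 2: the net.* Zero sets of nonzero quadratics are $P$-null. Passing from $g$ to $-g$ therefore shows that $\Delta_T=\sup_{E\in\mathcal Q}(P_T-P)(E)$.

Take a $\tau/(2\rho_1)$-net $\{g_i'\}$ of the unit sphere of $\mathbb R^d$, of size $M\le(6\rho_1/\tau)^d$. Put $E_i=\{g_i'\le\tau/2\}$. For each unit $g$, some $i$ satisfies
$$\mathcal B\cap\{g\le0\}\subset\mathcal B\cap E_i\subset\{g\le\tau\}.$$
By (A.5), $\Delta_T\le\max_i(P_T-P)(E_i)+P_T(\mathcal B^c)+2\epsilon$. This proves the first claim. Write $E_i=\{g_i\le0\}$ with $g_i$ unit.

*Step 3: the partition.* Let $n=\lceil2d/\epsilon\rceil$. Divide $[-\rho_1,\rho_1]$ into $K\le C\sqrt n\log(e\rho_1/\tau)$ intervals so that points $y,y'$ in one interval satisfy
$$|y-y'|\le\max(|y|,\tau)/(2\sqrt n).$$
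An $n$-tuple $h_1,\dots,h_n$ from $\{g_i\}$ partitions $\mathcal B$ according to the intervals that contain $h_1(z),\dots,h_n(z)$. Add $\mathcal B^c$ as one more cell. Any $s\ge p$ quadratics in $p$ variables have at most $(Cs)^p$ sign patterns (Pollack and Roy, 1993). So there are at most $N=(CnK)^p$ cells.

Let $u_i$ be the indicator of the union of $\mathcal B^c$ and all cells that meet $E_i$. Then $u_i\ge\mathbf 1_{E_i}$.

Fix any distribution $Q$ on $\{g_i\}$ and draw $h_0,h_1,\dots,h_n$ independently from it. Fix $z\in\mathcal B$ and put
$$v_j=h_j/\max(|h_j(z)|,\tau)\in\mathbb R^d.$$
Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $v_0,\dots,v_n$. Its trace is at most $d$. By exchangeability, $\mathbb P(\Pi_{00}>1/2)\le2d/(n+1)\le\epsilon$.

We have $v_0=\sum_j\Pi_{0j}v_j$ and $\sum_j\Pi_{0j}^2=\Pi_{00}$. If $\Pi_{00}\le1/2$, it follows that
$$v_0=\sum_{j\ge1}c_jv_j\quad\text{with}\quad|c|^2=\frac{\Pi_{00}}{1-\Pi_{00}}\le1.$$
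Every $z'$ in the cell of $z$ then satisfies $|v_0(z')-v_0(z)|\le1/2$. If also $h_0(z)>\tau$, then $v_0(z)=1$, so the cell does not meet $\{h_0\le0\}$.

Integrate over $z$ and use (A.5). For every $Q$, some tuple satisfies $\sum_iQ_iP(u_i-\mathbf 1_{E_i})\le3\epsilon$. By the minimax theorem, there is a distribution $\lambda$ on tuples for which $\mathbb E_\lambda P(u_i-\mathbf 1_{E_i})\le3\epsilon$ for every $i$.

Index coordinates by pairs consisting of a tuple and one of its cells. Let $\psi(z)$ equal $\sqrt{\lambda(\text{tuple})}$ at the cells containing $z$. Let $w_i$ take the same values at the cells where $u_i=1$. All other coordinates are zero. Then $|\psi|=1$, $|w_i|\le\sqrt N$ and $\langle w_i,\psi\rangle=\mathbb E_\lambda u_i$. ∎

### A.3 Proof of Lemma 4.7

*Step 1: neighborhoods.* Every nonzero quadratic $g$ satisfies
$$\gamma\{z:g(z)>0,\ \operatorname{dist}(z,\{g\le0\})\le t\}\le Ct. \tag{A.6}$$
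We use the rotation argument of Kane (2014). For independent standard Gaussian vectors $X,Y$, the function $f(\vartheta)=g(X\cos\vartheta+Y\sin\vartheta)$ is a trigonometric polynomial of degree at most two. Hence
$$|f'/f|\le2+\sum_\zeta|e^{i\vartheta}-\zeta|^{-1},$$
where the sum is over at most four complex roots. So $|f|\le t|f'|$ on a set of angles of measure at most $Ct$. Rotation invariance gives $\mathbb P(|g(X)|\le t|\langle\nabla g(X),Y\rangle|)\le Ct$. Conditioning on $X$ gives $\gamma(|g|\le t|\nabla g|)\le Ct$.

Let $\lambda$ be the largest absolute eigenvalue of the quadratic part of $g$. On the set in (A.6), $|g|\le t|\nabla g|+t^2\lambda$. The derivative of $g$ along a corresponding eigenvector is Gaussian with standard deviation $2\lambda$. Thus $\gamma(|\nabla g|<t\lambda)\le t$, and (A.6) follows.

*Step 2: reduction to few variables.* Let $g$ be unit and let $\eta_0=\epsilon^3p^{-3/2}$. Form $\tilde g$ by replacing each eigenvalue of the quadratic part in $(-\eta_0,\eta_0)$ by $-\eta_0$. Then $0\le g-\tilde g\le2\eta_0|z|^2$. Markov's inequality and (A.4) give $\gamma(\tilde g\le0<g)\le C\epsilon$.

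Group the eigenvalues by sign and by magnitude within factors of four, and complete the squares. In rotated coordinates,
$$\tilde g=c_0+\sum_{j\le J}\tau_jh_j^2,\qquad h_j(z)=|A_j(z^{(j)}-z_j^\circ)|,\qquad J\le C\Lambda .$$
Here the $z^{(j)}$ are disjoint blocks of coordinates, and each $A_j$ is diagonal with entries in $[1/2,1]$.

Let $S=\{h\in[0,\infty)^J:c_0+\sum_j\tau_jh_j^2\le0\}$. Let $S^\delta$ be its closed $\delta$-neighborhood in the maximum norm, and take $\delta=\epsilon/\sqrt J$. Moving $z^{(j)}$ along a ray from $z_j^\circ$ changes $h_j$ at speed at least $1/2$. So $h(z)\in S^{2\delta}$ places $z$ within $4\epsilon$ of $\{\tilde g\le0\}$. By (A.6),
$$\gamma(h\in S^{2\delta})\le\gamma(g\le0)+C\epsilon. \tag{A.7}$$

*Step 3: approximation on a box.* Let $\mu_j=\gamma h_j$, and let $W\ge1$ be chosen below. Put $h_j^-=(\mu_j-W)_+$ and $h_j^+=\mu_j+W$. Parametrize $[h_j^-,h_j^+]$ by
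$$h_j(\vartheta_j)=\big((h_j^-)^2\cos^2\vartheta_j+(h_j^+)^2\sin^2\vartheta_j\big)^{1/2}.$$
By Cauchy–Schwarz, this is at least $(h_j^-+h_j^+)|\sin\vartheta_j\cos\vartheta_j|$. Differentiating shows that the parametrization is $2W$-Lipschitz. Moreover,
$$y_j:=\cos2\vartheta_j=\frac{(h_j^-)^2+(h_j^+)^2-2h_j^2}{(h_j^+)^2-(h_j^-)^2},$$
and the right side defines $y_j$ as a quadratic in $z$ on all of $\mathbb R^p$.

Put $\eta=\delta/(2W)$. Consider the probability kernel on $\mathbb R/\pi\mathbb Z$ proportional to $(\sin n_0\vartheta/\sin\vartheta)^{2l}$, where $n_0=\lceil2\pi/\eta\rceil$. The ratio of sines is at least $n_0/2$ for $|\vartheta|\le1/n_0$, and at most $\pi/(2|\vartheta|)$ in absolute value for $|\vartheta|\le\pi/2$. With $l=\lceil C\log(J/\epsilon)\rceil$, the mass outside $[-\eta,\eta]$ is therefore at most $\epsilon/J$.

Convolve $\mathbf 1\{h(\vartheta)\in S^\delta\}$ with this kernel in each variable. By evenness, the result is a polynomial $v(y)$ whose degree in each variable is at most
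$$n=n_0l\le CW\sqrt J\,\epsilon^{-1}\log(J/\epsilon).$$
On the box $[-1,1]^J$ we have $0\le v\le1$. There, $v\ge1-\epsilon$ if $h\in S$, and $v\le\epsilon$ if $h\notin S^{2\delta}$.

*Step 4: the tails.* Define the quadratics
$$\chi_j=\frac{h_j^2-\mu_j^2}{W(\mu_j+W)}.$$
If $h_j\notin[h_j^-,h_j^+]$, then $|\chi_j|\ge1/2$. Since $(h_j^+)^2-(h_j^-)^2\ge W(\mu_j+W)$, we always have $|y_j|\le1+2|\chi_j|$. Chebyshev's growth bound, applied to one variable at a time, gives outside the box
$$|v|\le\prod_j\max(1,2|y_j|)^n\le\big(8\max_j|\chi_j|\big)^{nJ}.$$
For an even integer $k\ge nJ$, put $u=v+\epsilon+2\sum_j(8\chi_j)^k$. This polynomial in $z$ has degree at most $2k$, and
$$\mathbf 1\{g\le0\}\le u\le\mathbf 1\{h\in S^{2\delta}\}+2\epsilon+3\sum_j(8\chi_j)^k .$$

Each $h_j$ is $1$-Lipschitz, so Gaussian concentration gives $\|h_j-\mu_j\|_{2k}\le C\sqrt k$. With $W=C'\sqrt k$ and $C'$ large, Hölder's inequality gives $\|8\chi_j\|_k\le1/2$. The requirements $k\ge nJ$ and $3J2^{-k}\le\epsilon$ are then met by some even
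$$k\le CJ^3\epsilon^{-2}\log^2(J/\epsilon)\le C\Lambda^5/\epsilon^2 .$$
By (A.7) and $P\le2\gamma$, we obtain $P(u-\mathbf 1\{g\le0\})\le C\epsilon$.

Hypercontractivity gives $\|u\|_{L^2(\gamma)}\le C^k\|u\|_{L^1(\gamma)}\le C^{k+1}$. There are $N\le(p+1)^{2k}$ orthonormal Hermite polynomials of degree at most $2k$. Let $\psi$ list them, divided by $\sqrt{2N}$. Then $P|\psi|\le1$, and $u=\langle w,\psi\rangle$ with $\log|w|\le Ck\log(2p)\le C\Lambda^6/\epsilon^2$. The same $k$ can be used for every $g$. ∎

### A.4 Proofs of Theorem 4.8 and Corollary 4.9

Apply Lemma 4.5 to the sets of Lemma 4.6, with $\epsilon$ replaced by a small constant multiple. In case (a), $H\le Cp\log(pL/\epsilon)$ and $\Lambda_0\le C\log(pL/\epsilon)$. In case (b), take $L=p$ and use the majorants of Lemma 4.7. Then $H\le C\Lambda^6/\epsilon^2$ and $\Lambda_0\le C\Lambda$. This proves the theorem.

An empirical quantile satisfies $P_T(s<\widehat Q(u))\le u\le P_T(s\le\widehat Q(u))$. Level sets of $s$ are $P$-null, so $|P(s\le\widehat Q(u))-u|\le\Delta_T$. Hence $|P(\widehat C_1)-(1-\alpha)|\le2\Delta_T$.

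Now suppose $\Delta_T\le\epsilon/2$. No hyperplane has empirical mass $1-\alpha-\epsilon/2$ or more. So each sufficiently large subset of the sample has a minimum-volume enclosing ellipsoid, and $\widehat C_2$ exists. Every ellipsoid with coverage at least $1-\alpha$ is feasible, and $P(\widehat C_2)\ge1-\alpha-\epsilon$. Thus $\widehat C_2$ is $\epsilon$-efficient. The theorem with tolerance $\epsilon/20$ and Markov's inequality finish the proof. ∎

### A.5 Proof of Lemma 5.1

*Step 1: the walk.* Let $\mathsf E$ be the space of finitely supported sequences over $\mathbb F_q$. Let $\mathsf E_j$ be the span of its first $j$ unit vectors. The *level* $\operatorname{lev}(v)$ is the least $j$ with $v\in\mathsf E_j$.

Fix an integer $B\ge2$. The state of the walk is a flag $F_0\subset F_1\subset\cdots$ with $\dim F_j=j$. Initially $F_j=\mathsf E_j$. One step is as follows.

1. Draw a depth $N$ with $\mathbb P(N>j)=(1-1/B)^{(j-3B)_+}$.
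2. Output a uniform vector $c\in F_N\setminus F_{N-1}$.
3. Replace $F_j$ by $F_{j-1}+\langle c\rangle$ for $1\le j\le N$, and keep the other spaces.

Call the outputs $c_1,c_2,\dots$. Let $G:\mathsf E\to\mathbb V$ be an independent random linear map that sends the unit vectors to independent uniform vectors $g_1,g_2,\dots$. Put $\xi_t^0=Gc_t$. This is uniform on $\mathbb V$, because $c_t\ne0$.

The rule commutes with automorphisms of $\mathsf E$. Let $\Phi_t$ be an automorphism, determined by $c_1,\dots,c_t$, that takes the initial flag to the current one. Given $(G,c_1,\dots,c_t)$, the future has the law of $(G\Phi_tc_s')_{s\ge1}$ for an independent copy $(c_s')$. The map $G\Phi_t$ has the same law as $G$. So $(\xi^0_t)$ is stationary. Its coefficient $\alpha_1$ is at most the maximal correlation between $G$ and $(Gc_s)_{s\ge1}$.

*Step 2: what the future sees.* Let $b_1,b_2,\dots$ be the outputs that lie outside the span of the earlier outputs. Put $W_m=\langle b_1,\dots,b_m\rangle$. By induction, once $m$ of them have appeared, $F_m=W_m$, and the spaces $F_j$ with $j\ge m$ are the distinct members of the chain $(W_m+\mathsf E_i)_{i\ge0}$. The next vector $b_{m+1}$ is obtained by conditioning the depth to exceed $m$. Its conditional law depends only on $W_m$.

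Let $\Gamma:\mathsf E\to\mathsf E$ be the injective linear map with $\Gamma e_j=b_j$. The coordinates $\Gamma^{-1}c_t$ and the lower flag $(\Gamma^{-1}F_j)_{j\le m}$ evolve autonomously:

- A step of depth at most $m$ acts inside the lower flag.
- Any deeper step outputs $e_{m+1}$ and moves it to the front, whatever the value of $b_{m+1}$.

Thus $(\Gamma^{-1}c_t)_t$ is independent of $(G,\Gamma)$. Since $Gc_t=(G\Gamma)(\Gamma^{-1}c_t)$, it suffices to bound the maximal correlation $\varrho$ between $G$ and $G\Gamma$.

*Step 3: $\Gamma$ raises levels.* We show that every $v\ne0$ satisfies
$$\mathbb P\big(\operatorname{lev}(\Gamma v)\le\operatorname{lev}(v)+B\big)\le e^{-B/512}. \tag{A.8}$$
Let $m=\operatorname{lev}(v)$. Condition on $b_1,\dots,b_{m-1}$ and on the depth $N$ that produces $b_m$. Since $F_{N-1}\supset W_{m-1}$, the vector $\Gamma v$ is uniform on $F_N\setminus F_{N-1}$. This set is a union of cosets of $F_{N-1}$. So the conditional probability that $\Gamma v\in\mathsf E_{m+B}$ is at most $q^{-\kappa}$, where
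$$\kappa=\dim(F_{N-1}+\mathsf E_{m+B})-(m+B).$$
If $m\le B$, then $N>3B$ gives $\kappa\ge B$, which suffices.

If $m>B$, put $\kappa_j=\dim(W_j+\mathsf E_{m+B})-(m+B)$, so that $\kappa\ge\kappa_{m-1}$. By Step 2, $\kappa_{j+1}=\kappa_j+1$ exactly when the depth producing $b_{j+1}$ exceeds $m+B+\kappa_j$. Consider the $B$ indices $m-1-B\le j\le m-2$. As long as $\kappa_j\le B$, this event has conditional probability at least
$$(1-1/B)^{m+B+\kappa_j-j}\ge(1-1/B)^{4B}\ge1/256.$$
Hence $\kappa_{m-1}$ stochastically dominates a $\mathrm{Bin}(B,1/256)$ variable. Therefore $\mathbb Eq^{-\kappa}\le(1-1/512)^B$, which proves (A.8).

Next, let $u$ have level $j>B$. The law of each $W_i$ is invariant under the automorphisms that preserve the initial flag. These act transitively on the vectors of level $j$, of which there are at least $q^{j-1}$. Thus
$$\mathbb P(u\in W_{j-B-1})\le q^{j-B-1}/q^{j-1}=q^{-B}. \tag{A.9}$$

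*Step 4: the correlation bound.* Choose a basis of $\mathbb V$. The characters $\chi_{\mathbf v}$ of the compact group of linear maps $\mathsf E\to\mathbb V$ are indexed by tuples $\mathbf v\in\mathsf E^{\dim\mathbb V}$. They satisfy $\chi_{\mathbf v}(G\Gamma)=\chi_{\Gamma\mathbf v}(G)$. Both $G$ and $G\Gamma$ are uniform on this group. Hence $\varrho$ is the $\ell^2$ operator norm of the kernel
$$K(\mathbf v,\mathbf u)=\mathbb P(\Gamma\mathbf v=\mathbf u)$$
on nonzero tuples. Its row sums equal one. Its column sums are at most one, because $\Gamma$ is injective.

Let $v$ and $u$ be the first nonzero entries of $\mathbf v$ and $\mathbf u$. The equation $\Gamma\mathbf v=\mathbf u$ implies $\Gamma v=u$. Split $K$ according to whether $\operatorname{lev}(u)\le\operatorname{lev}(v)+B$. By (A.8), the first part has row sums at most $e^{-B/512}$. By (A.9), the second part has column sums at most $q^{-B}$. The Schur test gives
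$$\varrho\le e^{-B/1024}+q^{-B/2}\le2e^{-B/1024}.$$

*Step 5: restarts.* Between consecutive times, switch to a fresh independent copy of $(\xi_t^0)$ with probability $1/(100T)$, independently of everything else. The resulting sequence $(\xi_t)$ is stationary.

Across any cut, its past and future can be represented as functions of the past and future of one copy, together with independent randomness on each side. A restart between the two sides makes them independent. Therefore
$$\alpha_k\le\min\{2e^{-B/1024},\ e^{-k/(100T)}\}.$$
The second term is at most $k^{-a}$ for $k\ge CT^2$. With $B=\lceil C'\log T\rceil$, the first term is at most $k^{-a}$ for all smaller $k$.

Set $r=3B+\lceil B\log(100T)\rceil$. Let $\mathcal G$ be the event that the first $T$ steps contain no restart and no depth above $r$. Then $\mathbb P(\mathcal G)\ge0.98$, and on $\mathcal G$ the vectors $c_1,\dots,c_T$ lie in $\mathsf E_r$. ∎

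### A.6 Proofs of Theorems 5.2 and 5.3

*A common embedding.* Take $r$ from Lemma 5.1. Let $n=\lceil C_1\log^2T\log\log T\rceil$, and let $q\in[n^3,2n^3]$ be prime. For large $C_1$, we have $2^{n-2}\ge q^{r+3}$. By (1), we may assume $p\ge2n$.

Let $\Theta=\{1\}\times\{\pm1\}^{n-1}$. Any two distinct elements are linearly independent over $\mathbb F_q$. We pad them with zeros when viewing them in $\mathbb R^p$.

Let $\omega\in[\omega_0/2,\omega_0]$, where $\omega_0=1/\sqrt{\log q}$. For a standard normal $X$, the fractional part $\{X/\omega\}$ has Fourier coefficients $e^{-2\pi^2j^2/\omega^2}$. Its distribution function $F$ therefore satisfies $|F(x)-x|\le1/q$ on $[0,1]$. Define
$$V(z)=\big(\lfloor qF(\{z_i/\omega\})\rfloor\big)_{i\le n}\in\mathbb F_q^n .$$
Under $\gamma$, this vector is exactly uniform. For every $\theta\in\Theta$ and every $z$,
$$\operatorname{dist}\Big(\frac{\langle\theta,z\rangle}\omega-\frac{\langle\theta,V(z)\rangle}q,\ \mathbb Z\Big)\le\frac{2n}q\le\frac2{n^2}. \tag{A.10}$$
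In both proofs, $Z_t$ is obtained from $\xi_t$ by a fixed Markov kernel, applied independently at each time. This preserves stationarity and does not increase $\alpha_k$.

**Proof of Theorem 5.2.** Let $y_*$ be the $(1-\alpha)$-quantile of $|N(0,n)|$. For large $T$, we can choose $\omega$ so that $y_*/\omega\in\mathbb Z+1/2$. Apply Lemma 5.1 with $\mathbb V=\mathbb F_q^n$, and draw $Z_t$ from $\gamma(\,\cdot\mid V=\xi_t)$. Then $Z_t$ has law $\gamma$, and $\xi_t=V(Z_t)$ is observed.

The events that $\theta$ is orthogonal to $g_1,\dots,g_r$ have probability $q^{-r}$ and are pairwise independent over $\theta\in\Theta$. By Chebyshev's inequality, one of them occurs with probability at least $1-q^r/|\Theta|$. Let $\hat\theta$ be the first element of $\Theta$ orthogonal to $\xi_1,\dots,\xi_T$, or any element if there is none. An orthogonal element exists with probability at least $0.97$.

By stationarity, $\mathbb P(\xi_{t+1}\notin\langle\xi_1,\dots,\xi_t\rangle)$ is nonincreasing in $t$. These probabilities sum to at most $n$, so they are at most $n/T$ for $t\ge T$. Hence the next $T/\log^3T$ terms stay in the training span, except with probability $n/\log^3T=o(1)$.

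On these events, (A.10) places every $|\langle\hat\theta,Z_t\rangle|$ in the stated range within $2\omega/n^2$ of $\omega\mathbb Z$. Each is then at distance at least $\omega/3$ from $y_*$. Consequently, with probability at least $0.9$, all such $t$ satisfy
$$\big|\gamma\{z:|\langle\hat\theta,z\rangle|\le|\langle\hat\theta,Z_t\rangle|\}-(1-\alpha)\big|\ge\frac{c\,\omega}{\sqrt n}\ge\frac{c}{\log T\log\log T}.$$

Finally, take $s(z)=\langle\hat\theta,z\rangle^2+\eta|z|^2$. As $\eta\downarrow0$, the finitely many coverages in the theorem converge almost surely to those above. A sufficiently small deterministic $\eta>0$ gives the claim with $c$ halved. ∎

**Proof of Theorem 5.3.** Take $\omega=\omega_0$. Let $P_0$ be uniform on the centered ball $\mathcal B$ of radius $\sqrt{p+2}$.

This is the law of the first $p$ coordinates of a standard Gaussian vector in $\mathbb R^{p+2}$ conditioned to have squared norm $p+2$. Write $\mathsf f_k$ for the $\chi^2_k$ density. The first $n$ coordinates therefore have density
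$$\kappa(x)=\frac{\mathsf f_{p+2-n}(p+2-|x|^2)}{\mathsf f_{p+2}(p+2)}$$
relative to the standard Gaussian law $\gamma_n$ on $\mathbb R^n$. Since $n\le p/2$, Stirling's formula gives $\kappa\le K$ for a universal $K\ge1$.

Set
$$\sigma=\frac1{\sqrt n\log n},\qquad\lambda=\frac\pi{\sigma\omega},\qquad\delta=\frac{1-\alpha}{64K\lambda},\qquad v=1-\alpha-\delta,\qquad y_0=(p+2)v^{2/p}.$$
Then $\delta\asymp1/(\log T(\log\log T)^2)$, and we arrange that $\epsilon_T\le\delta/2$.

*Step 1: the hard family.* For $j\in\mathbb F_q$, put
$$\varphi(j,z)=\sin\big(2\pi j/q+\lambda(y_0-\sigma^2n-|z|^2)\big),\qquad\varphi_\theta(z)=\varphi(\langle\theta,V(z)\rangle,z).$$
Apply Lemma 5.1 with $\mathbb V=\theta^\perp\subset\mathbb F_q^n$. Generate $Z_t$ from $\xi_t$ by the following kernel, which does not depend on $\theta$.

1. Draw $j$ uniformly from $\mathbb F_q$, and draw $x$ from $\gamma_n(\,\cdot\mid V=\xi_t+je_1)$.
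2. With probability $\kappa(x)/K$, complete $x$ to a point $z$ using the conditional law under $P_0$.
3. If such a $z$ was drawn, output it with probability $(1+\varphi(j,z))/2$.
4. In every other case, output a fresh draw from $P_0$.

Since $\theta_1=1$, the point $x$ has law $\gamma_n$ and $j=\langle\theta,V(x)\rangle$. The marginal law $P_\theta$ of $Z_t$ thus satisfies
$$\frac{dP_\theta}{dP_0}=1+\frac{\varphi_\theta-P_0\varphi_\theta}{2K}\le2 .$$

The functions $e^{2\pi i\langle\theta,V(x)\rangle/q}$ are orthonormal in $L^2(\gamma_n)$. For any measurable $S$, the number $\int_S\varphi_\theta\,dP_0$ is the imaginary part of the $\gamma_n$-integral of this function times a function that is bounded by $K$ and does not depend on $\theta$. Bessel's inequality gives $\sum_\theta(\int_S\varphi_\theta\,dP_0)^2\le K^2$. Applying this to $S$ and to $\mathcal B$ yields
$$\sum_{\theta\in\Theta}\big(P_\theta(S)-P_0(S)\big)^2\le1. \tag{A.11}$$
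It also shows that at most $K^2q^2$ elements have $|P_0\varphi_\theta|>1/q$. Remove them and call the remainder $\Theta'$. Then $|\Theta'|\ge2^{n-2}$.

*Step 2: each $P_\theta$ has a good ball.* Fix $\theta\in\Theta'$. The ball $E_\theta=\{|z-\sigma\theta|^2\le y_0\}$ has volume $v\operatorname{vol}(\mathcal B)$. Bernoulli's inequality gives $y_0\le p+2-2\alpha$.

For large $T$ we have $\sigma^2n\le\alpha$. A point of $E_\theta\setminus\mathcal B$ must then satisfy
$$\langle\theta,z-\sigma\theta\rangle/\sqrt n>(\alpha/2)\log n .$$
The one-dimensional marginals of $P_0$ are at most $K$ times Gaussian. So these points make up at most a fraction $n^{-2}$ of $E_\theta$.

By (A.10) and the choice of $\lambda$,
$$\varphi_\theta(z)=\sin\big(\lambda(y_0-|z-\sigma\theta|^2)\big)+O(n^{-2}).$$
Under Lebesgue measure divided by $\operatorname{vol}(\mathcal B)$, the variable $|z-\sigma\theta|^2$ has density $f(y)=\frac{vp}2\,y^{p/2-1}y_0^{-p/2}$ on $[0,y_0]$. For large $T$, we have $f(0)=f'(0)=0$, $f''\ge0$, $f'(y_0)\le f(y_0)$ and $f(y_0)\ge v/4$. Two integrations by parts give
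$$\int_0^{y_0}\sin(\lambda(y_0-y))f(y)\,dy\ge\frac{f(y_0)}\lambda-\frac{f'(y_0)}{\lambda^2}\ge\frac v{8\lambda}.$$
Since $v\ge(1-\alpha)/2$ and $n^{-2}=o(\delta)$,
$$P_\theta(E_\theta)\ge v+\frac v{16K\lambda}-O(n^{-2})\ge v+\delta=1-\alpha .$$

*Step 3: no rule can match it.* Suppose a set $S$ is $\epsilon_T$-efficient for $P_\theta$, where $\theta\in\Theta'$. By Step 2, $\operatorname{vol}(S)\le v\operatorname{vol}(\mathcal B)$, so $P_0(S)\le v$. Its coverage then forces $P_\theta(S)-P_0(S)\ge\delta/2$. By (A.11), a fixed set is efficient for at most $4/\delta^2\le q$ elements of $\Theta'$.

On $\mathcal G$, the output $\widehat C$ is a function of $g_1,\dots,g_r$ and of independent randomness whose law does not depend on $\theta$. The law of $(g_1,\dots,g_r)$ has density at most $q^r$ relative to the uniform law on $(\mathbb F_q^n)^r$. Averaging over $\theta$ gives
$$\frac1{|\Theta'|}\sum_{\theta\in\Theta'}\mathbb P_\theta(\widehat C\text{ is }\epsilon_T\text{-efficient})\le0.02+\frac{q^{r+1}}{2^{n-2}}\le0.1 .$$
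Some $\theta$ attains this bound. ∎

### A.7 Proof of Corollary 5.4

The upper bounds follow from Theorem 4.8 and Corollary 4.9 with $L=p$.

For the lower bound in (a), apply Theorem 5.2 with $\alpha=1/2$ at an empirical median of the training scores. The quantile argument of Appendix A.4 uses only a closed ellipsoid and its interior, which is an increasing union of closed ellipsoids. So under (1), the expected supremum over ellipsoids is at least $c/(\log T\log\log T)$.

Put $x=\min\{\sqrt p,1/\epsilon\}$ and $T=\lfloor\exp(c_1x/\Lambda)\rfloor$. For small $c_1$, we have $\log\log T\le\Lambda$, condition (1) holds, and the last bound exceeds $\epsilon$. If this $T$ is below the constant threshold in Theorem 5.2, the claim follows from $T_{\rm cal}\ge3$ after decreasing $c$.

For (b), take $T=\lfloor\exp(c_1\sqrt p/\log^2p)\rfloor$. For small $c_1$ and large $p$, condition (1) holds and $\epsilon_T\ge p^{-1/2}\ge p^{-b}$. Theorem 5.3 then excludes every rule that uses at most $T$ observations. ∎
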